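# A short proof for acyclic flow directions with a single source or a single sink

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directions of an acyclic flow satisfy simple inequalities at every node and on every cycle. Habeck and Pfetsch showed that, conversely, every binary solution of these inequalities comes from an acyclic flow with the prescribed supplies and demands, provided that there are no flow bounds and the network has at most one source or at most one sink. Their proof covers the arcs by source–sink-paths and combines flows along these paths. We prove the same theorem without constructing any such path: starting with the value 1 on every selected arc, one pass through the nodes restores flow conservation by rescaling.

**KEYWORDS**

acyclic flows, flow directions, potential-based flows, topological order

## 1 | INTRODUCTION

In a passive gas, water, or DC power network, flow runs from higher to lower potential and therefore cannot go around a cycle. This restricts the directions that it can take. To describe the setting, let $\mathcal D=(\mathcal V,\mathcal A)$ be a finite simple digraph in which no two arcs are antiparallel, and let $b\in\mathbb R^{\mathcal V}$ be *balanced*, meaning that $\sum_{v\in\mathcal V}b_v=0$. We write $\delta^+(v)$ and $\delta^-(v)$ for the sets of arcs leaving and entering $v$, and $x(S):=\sum_{a\in S}x_a$. A *$b$-flow* is a vector $x\in\mathbb R^{\mathcal A}$ with

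$$
x(\delta^+(v))-x(\delta^-(v))=b_v\qquad\forall\,v\in\mathcal V. \tag{1}
$$

Deleting the arcs with $x_a=0$ and reversing those with $x_a<0$ gives a digraph $\mathcal D(x)$. The flow is *acyclic* if $\mathcal D(x)$ has no directed cycle.

Call $v$ a *source*, a *sink*, or an *inner node* if $b_v$ is positive, negative, or zero, respectively. By (1), the digraph $\mathcal D(x)$ satisfies the following node condition:

> **(N)** Every source has an outgoing arc, every sink has an incoming arc, and every inner node has both or neither.

Habeck and Pfetsch [5, Theorem 16] proved a converse for networks without flow bounds that have at most one source or at most one sink: every acyclic orientation of a subset of the arcs that satisfies (N) equals $\mathcal D(x)$ for some $b$-flow $x$. They state this as an equality of two polytopes.

The difficulty is to meet the supplies and demands exactly while keeping the flow strictly positive on every selected arc. The idea of this article is to begin with positivity and then repair conservation one node at a time. At a node that is not a sink, (N) says precisely that the repair can be made by multiplying the outgoing values by a positive number. If there is a single sink, it needs no repair, because any one of the equations (1) follows from the others.

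Section 2 defines the two polytopes. Section 3 gives the proof and compares it with the original one, and Section 4 concludes.

### 1.1 | Literature review

Acyclic orientations with a node condition of the form (N) were introduced by Becker and Hiller [1] as ASTS orientations. The polytopes and the theorem considered here are due to Habeck and Pfetsch [5]. Their constraints have since been used in computations for network design by Börner et al. [2].

The only earlier proof of the theorem known to us is that of [5]. It rests on the fact that every selected arc lies on a directed source–sink-path [5, Proposition 14], which is in turn closely related to [1, Proposition 1]. From that proof we keep the reduction to binary points and the symmetry between sources and sinks.

Dividing the flow at each node among its outgoing arcs is a familiar idea from routing in communication networks. Gallager [4] describes flows to a destination by such splitting fractions, assuming that each node has a routing path to the destination. Fortz and Thorup [3] compute arc loads by splitting evenly, node after node, in a shortest-path subgraph. Our rescaling pass is a form of this even splitting, and we claim no novelty for the technique. The contribution is to observe that it proves the theorem directly from (N), without first showing that any node can reach the sink or be reached from a source. The proof uses no result from the articles above.

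## 2 | COMBINATORIAL MODELS FOR FLOW DIRECTIONS

We follow the notation of [5]. The sets of sources, sinks, and inner nodes are $\mathcal V_+$, $\mathcal V_-$, and $\mathcal V_0$. The reverse of an arc $a$ is $\overleftarrow a$. A vector $z=(z^+,z^-)\in\{0,1\}^{2\mathcal A}$ selects the digraph

$$
\mathcal D(z):=\big(\mathcal V,\ \{a: z_a^+=1\}\cup\{\overleftarrow a: z_a^-=1\}\big).
$$

It records the directions of $x\in\mathbb R^{\mathcal A}$ if

$$
\operatorname{sgn}(x_a)=z_a^+-z_a^-,\qquad z_a^++z_a^-\le 1\qquad\forall\,a\in\mathcal A. \tag{2}
$$

In this case $\mathcal D(z)=\mathcal D(x)$. In the absence of flow bounds, the first polytope is

$$
\mathcal P^{\mathrm{AF}}:=\operatorname{conv}\big\{z\in\{0,1\}^{2\mathcal A}: \text{(2) holds for some acyclic $b$-flow } x\big\}.
$$

The second polytope is defined by three groups of inequalities, numbered (8), (9), and (11) in [5]. At sources and sinks, they are

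$$
\begin{aligned}
z^+(\delta^+(v))+z^-(\delta^-(v))&\ge 1 &&\forall\,v\in\mathcal V_+,\\
z^-(\delta^+(v))+z^+(\delta^-(v))&\ge 1 &&\forall\,v\in\mathcal V_-.
\end{aligned} \tag{3}
$$

At each inner node $v\in\mathcal V_0$, they are

$$
\begin{aligned}
z_a^+&\le z^-(\delta^+(v)\setminus\{a\})+z^+(\delta^-(v)) &&\forall\,a\in\delta^+(v),\\
z_a^-&\le z^+(\delta^-(v)\setminus\{a\})+z^-(\delta^+(v)) &&\forall\,a\in\delta^-(v),\\
z_a^-&\le z^+(\delta^+(v)\setminus\{a\})+z^-(\delta^-(v)) &&\forall\,a\in\delta^+(v),\\
z_a^+&\le z^-(\delta^-(v)\setminus\{a\})+z^+(\delta^+(v)) &&\forall\,a\in\delta^-(v).
\end{aligned} \tag{4}
$$

Finally, every directed cycle $C$ formed by arcs of $\mathcal A$ and their reverses, including the cycles $\{a,\overleftarrow a\}$, contributes

$$
\sum_{a\in\mathcal A:\,a\in C}z_a^+ +\sum_{a\in\mathcal A:\,\overleftarrow a\in C}z_a^-\le |C|-1. \tag{5}
$$

Then

$$
\mathcal P^{\mathrm{AS}\pm}:=\operatorname{conv}\big\{z\in\{0,1\}^{2\mathcal A}: z\text{ satisfies (3), (4), (5)}\big\}.
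$$

## 3 | ANALYSIS OF THE CASE OF ONE SOURCE OR ONE SINK

Recall that a finite acyclic digraph has a *topological order*, in which every arc leads from an earlier to a later node. To obtain one, sort the nodes by the number of nodes from which they can be reached; this number strictly increases along each arc.

**Proposition 1.** *Let $H=(\mathcal V,E)$ be an acyclic digraph, and let $b$ be balanced with at most one source or at most one sink. Then $H$ satisfies (N) if and only if there is $y\in\mathbb R^E_{>0}$ with*

$$
y(\delta_H^+(v))=b_v+y(\delta_H^-(v))\qquad\forall\,v\in\mathcal V. \tag{6}
$$

*Proof.* If such a $y$ exists, then each source has positive outflow, each sink has positive inflow, and each inner node has equal inflow and outflow. Since $y>0$, this gives (N).

Conversely, assume (N). Reversing all arcs and negating $b$ preserves both (N) and (6). We may therefore assume that there is at most one sink, and choose a node $t$ such that $b_v\ge0$ for all $v\ne t$.

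Start with $y_e=1$ for all $e\in E$, and visit the nodes $v\ne t$ in topological order. By (N), $b_v\ge0$, and $y>0$, the two sides of (6) at $v$ are either both zero or both positive. In the first case, do nothing. In the second, multiply the values on the arcs leaving $v$ by the positive factor that makes the two sides equal. This keeps $y>0$. It also leaves the equations at earlier nodes intact, since these arcs join $v$ to later nodes.

At the end, (6) holds at every $v\ne t$. Summed over all nodes, both sides of (6) equal $y(E)$, because $b$ is balanced. Hence (6) holds at $t$ as well. ∎

The theorem is this proposition written in the variables $z$.

**Theorem 2** (Habeck and Pfetsch [5, Theorem 16]). *Let $b$ be balanced and let there be no flow bounds. If $|\mathcal V_+|=1$, $|\mathcal V_-|=1$, or $b=0$, then*

$$
\mathcal P^{\mathrm{AS}\pm}=\mathcal P^{\mathrm{AF}}.
$$

*Proof.* We show that the two definitions admit the same binary vectors $z$. Both require $H:=\mathcal D(z)$ to be acyclic: this is the meaning of (5), and (2) implies $\mathcal D(x)=H$. So let $H$ be acyclic. In particular, $H$ never contains both $a$ and $\overleftarrow a$.

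The inequalities (3) state (N) for sources and sinks. The first two lines of (4) say that an arc of $H$ leaving an inner node requires an entering arc other than its own reverse. The last two lines say the same with leaving and entering exchanged. Since the reverse is never in $H$, conditions (3) and (4) together are equivalent to (N).

The vectors $x$ satisfying (2) correspond bijectively to the positive vectors $y$ on the arcs of $H$, by setting $x_a=y_a$ if $z_a^+=1$, $x_a=-y_{\overleftarrow a}$ if $z_a^-=1$, and $x_a=0$ otherwise. This substitution turns (1) into (6). Proposition 1 now gives the claim. ∎

**Example 3.** Let $H$ have the arcs $(s,u)$, $(s,v)$, $(u,v)$, $(u,t)$, $(v,t)$, and let $(b_s,b_u,b_v,b_t)=(4,2,0,-6)$. With the arcs listed in this order, the pass produces

$$
(1,1,1,1,1)\xrightarrow{\,s\,}(2,2,1,1,1)\xrightarrow{\,u\,}(2,2,2,2,1)\xrightarrow{\,v\,}(2,2,2,2,4).
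$$

The node $t$ is never visited and receives the required six units.

**Remark 4.** For a single sink, the proof of $\mathcal P^{\mathrm{AS}\pm}\subseteq\mathcal P^{\mathrm{AF}}$ in [5] has the following steps:

1. Extend each selected arc forward and backward to a source–sink-path [5, Proposition 14].
2. Cover the selected arcs by such paths, and group the paths by source.
3. Add a path for each source whose group is empty.
4. Scale each group to the supply of its source, and add the resulting flows.
5. Settle $b=0$ by a separate argument.

The single pass in Proposition 1 replaces all five steps. It treats sources and inner nodes by the same rule, and for $b=0$ any node can serve as $t$.

The construction is also cheaper. Given a topological order, it takes $O(|\mathcal V|+|\mathcal A|)$ arithmetic operations, since each arc is rescaled at most once. By contrast, a cover by source–sink-paths may need quadratic total length. For instance, consider a path of $k$ arcs from the source, followed by $k$ internally disjoint paths of two arcs to the sink. Covering these $3k$ arcs takes $k$ paths of length $k+2$.

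**Remark 5.** As observed in [5, Remark 17], the assumption on sources and sinks cannot be dropped. Here is a variant of the example given there. Take the arcs $(s_1,t_1)$, $(s_2,t_2)$, $(s_1,s_2)$ with $(b_{s_1},b_{s_2},b_{t_1},b_{t_2})=(2,1,-1,-2)$. Selecting only the first two arcs gives an acyclic digraph satisfying (N), but (6) would force both $y_{(s_1,t_1)}=2$ and $y_{(s_1,t_1)}=1$. The proof shows where the assumption enters: the pass establishes conservation at all nodes other than sinks, and balancedness then yields only the sum of the equations at the sinks.

## 4 | CONCLUSIONS

Without flow bounds and with at most one source or at most one sink, the equality $\mathcal P^{\mathrm{AS}\pm}=\mathcal P^{\mathrm{AF}}$ follows from one rescaling pass. Each ingredient has one role: the node condition keeps the factors positive, acyclicity protects the equations already repaired, and balancedness supplies the last equation. The argument does not determine for which networks with several sources and several sinks the equality still holds.
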